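# The cost of the exact line operator in block-constrained variable density sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyer, Weiss and Bigot design MRI sampling schemes by optimizing a probability distribution on the discrete lines that join opposite edges of an image. Each iteration applies the incidence matrix of these lines and its adjoint. We ask how many operations these products require if the lines are kept exactly as they are. Our first contribution is a polynomial lower bound. On an $N\times N$ image, every method without cancellations needs $\Omega(N^{5/2})$ operations, whereas the best known bound was $\Omega(N^2\log N)$. For summation schemes with convex partial sums, the complexity is exactly of order $N^{8/3}$. Our second contribution is to lower the best known exponent for the exact product from $8/3$ to $5/2$ for all $N$, and to $2.474$ when $N-1$ has only small prime factors. Cancellations therefore save a power of $N$. In dimension three and higher, we prove that they do so for all large $N$.

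## 1 Introduction

Compressed sensing recommends drawing Fourier measurements from a non-uniform distribution $p$ on the $n$ available frequencies. An MRI scanner, however, acquires whole trajectories. Boyer, Weiss and Bigot [BWB14] address this by drawing blocks of measurements from a dictionary of size $m$, according to the solution of
$$\min_{\pi\in\Delta_m}\ \|M\pi-p\|_{\ell^1}+\alpha\sum_{j}\pi_j\log\pi_j .$$
Here $\Delta_m$ is the simplex, and the $j$-th column of $M$ is the uniform distribution on the $j$-th block. Their dictionary consists of the $2N^2$ discrete lines joining opposite edges of an $N\times N$ grid. Each gradient evaluation in their algorithm uses one product with $M$ and one with $M^*$. Done directly, this costs $N$ operations per line. They suggest fast Radon transforms as a remedy, and regard such an acceleration as necessary in three dimensions.

The usual fast transforms do not compute $M^*$. The $O(N^2\log N)$ algorithm of [GD96, Bra98] sums along dyadic patterns, which drift from straight lines by order $\log N$ pixels. More accurate and three-dimensional variants exist [KN25, MGR+25], but they also use their own patterns. Substituting one of them changes the dictionary, and hence the optimization problem. This leads to the following question: *does the operator $M$ itself have a fast transform?*

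For planar digital lines, Khanipov proved that $\Omega(N^2\log N)$ additions are necessary [Kha18a] and that $O(N^3/\log N)$ suffice [Kha18b]. He asked for better lower bounds, and whether subtractions help. Nikolaev et al. [NEK+23] reduced the upper bound to $O(N^{8/3})$. To our knowledge these are the best previous results. They leave open the possibility of a nearly linear summation scheme.

We exclude this possibility in every dimension, and show that the exponent $8/3$ is optimal among convex summation schemes. The obstruction comes from pixels that lie very close to a rounding boundary: one addition can merge such pixels for only a few lines. We then use cancellations to do better. After a quadratic change of coordinates, $M^*$ becomes a convolution plus a sparse correction. When $N-1$ factors well, the correction splits into small matrices that are applied many times.

Several ingredients are classical. Bounding the number of outputs that share a gate is the method of Nechiporuk, Mehlhorn and Pippenger, see [JS13]. The use of points near the boundary, and the special role of convex partial sums, appear in halfspace range searching [BCP93, AMX12]. The offline bounds of [Cha97] are also related, but concern configurations constructed to be hard, whereas our points and lines are prescribed. The quadratic change of coordinates is Bluestein's [Blu70].

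Section 2 fixes the notation. Section 3 defines the models of computation and states the results. The lower bounds are derived in Section 4 and the algorithms in Section 5. Three longer proofs are deferred to the appendices.

## 2 Notation

The dimension $d\ge2$ is fixed and $N$ is large. We set
$$q=N-1,\qquad s=d-1 .$$
Implied constants may depend on $d$ and on other fixed parameters. The distance from an integer $t$ to $q\mathbb Z$ is denoted by $\|t\|_q$. The number of divisors of $q$ is $\tau(q)=q^{o(1)}$.

We use two elementary counts. Let $t,c$ be integers and $g=\gcd(t,q)$. When $a$ runs through $q$ consecutive integers, $at+c$ takes each residue modulo $q$ that is congruent to $c$ modulo $g$ exactly $g$ times. Hence, for a set $A$ of $k$ consecutive residues,
$$\#\{a:\ at+c\in A \bmod q\}\le k+\gcd(t,q). \tag{1}$$
Moreover, at most $q/g$ integers $t\in[1,q]$ satisfy $\gcd(t,q)=g$. Thus, for $k\ge1$ and $W\geq 1$,
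$$\sum_{t=1}^q\gcd(t,q)^k\le\tau(q)q^k,\qquad \#\{t\in[1,q]:\gcd(t,q)>W\}\le\frac{\tau(q)q}{W}. \tag{2}$$

## 3 The complexity of the line operator

### 3.1 Problem setting

A pixel is a point $(x,y)\in\{0,\dots,q\}\times\{0,\dots,q\}^s$. Fix an integer $0\le\rho<q$ and set
$$h(a,x)=\left\lfloor\frac{ax+\rho}{q}\right\rfloor ,$$
componentwise when $a$ is a vector. The choice $\rho=\lfloor q/2\rfloor$ rounds to the nearest pixel. The rounding rule is not specified in [BWB14], and our bounds are uniform in $\rho$.

For $b$ and $b+a$ in $\{0,\dots,q\}^s$, the discrete line from $(0,b)$ to $(q,b+a)$ is
$$I_{a,b}=\{(x,\,b+h(a,x)):\ 0\le x\le q\}.$$
We call $a$ its slope. The dictionary contains these lines and the analogous families for the other axes, so that $m=dN^{2d-2}$. Up to the factor $1/N$, the operator $M^*$ consists of $d$ copies of
$$(Rf)(a,b)=\sum_{x=0}^q f(x,\,b+h(a,x)). \tag{3}$$
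It therefore suffices to study $R$.

### 3.2 Models of computation

A *linear circuit* starts from the values of $f$. Each gate either adds two earlier values or multiplies one by a complex constant. The *support* of a node is the set of pixels with a nonzero coefficient in the linear form it computes. We consider three complexities.

- $C(R)$ is the least number of gates in a linear circuit for $R$.
- $C_+(R)$ is the least number of gates when all constants are positive. Such circuits are called *monotone*. They include *summation schemes*, which use additions only.
- $C_{\rm cvx}(R)$ is the least number of gates in a *convex* summation scheme, meaning that every support $P$ satisfies $P=\mathrm{conv}(P)\cap\mathbb Z^d$.

Clearly $C(R)\le C_+(R)\le C_{\rm cvx}(R)$. Reversing the wires of a circuit of size $S$ gives a circuit of size $O(S+m)$ for the transpose, and preserves monotonicity [BCS97, Chapter 13]. Our bounds on $C$ and $C_+$ thus apply to both $M$ and $M^*$.

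#### A toy example

Take $d=2$, $N=5$ and $\rho=2$. The lines $I_{2,0}$ and $I_{3,0}$ have ordinates $(0,1,1,2,2)$ and $(0,1,2,2,3)$. Summing once over their common pixels $(0,0),(1,1),(3,2)$ reduces their joint cost from eight additions to six. This common set is convex in the above sense, although its pixels are not consecutive.

### 3.3 Main results

**Theorem 3.1.** *For every $d\ge2$,*
$$C_+(R)=\Omega\big(m\,N^{3/(2d+2)}\big).$$
*This is $\Omega(N^{5/2})$ for $d=2$ and $\Omega(N^{35/8})$ for $d=3$.*

**Theorem 3.2.** *For $d=2$, we have $C_{\rm cvx}(R)=\Theta(N^{8/3})$.*

The upper bound in Theorem 3.2 is due to [NEK+23]. The next algorithm improves on it using only fast Fourier transforms and sparse corrections.

**Theorem 3.3.** *For every $d\ge2$,*
$$C(R)=O\big(m\,N^{1/d}(\log N)^{1-1/d}\big).$$
*For $d=2$, this is $O(N^{5/2}\sqrt{\log N})$.*

For $d\ge3$ we have $1/d<3/(2d+2)$, so this algorithm beats every monotone circuit by a power of $N$. In the plane the two exponents coincide, and a further idea is needed. Let $\omega(1,1,2)$ be the exponent, over $\mathbb C$, of multiplying a $k\times k$ matrix by a $k\times k^2$ matrix.

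**Theorem 3.4.** *Let $d=2$, and let $\beta<1/3$ satisfy $\omega(1,1,2)<3+\beta$. For every $\varepsilon>0$ there is $\eta>0$ such that*
$$C(R)=O\big(N^{5/2-(1-3\beta)/24+\varepsilon}\big)$$
*whenever no prime factor of $q=N-1$ exceeds $q^\eta$.*

Le Gall's bound $\omega(1,1,2)<3.2567$ [LeG12] already gives the exponent $2.491$. The bound $\omega(1,1,2)\le25/8$ of [Uzn26, Corollary 1.2], which builds on [Ope26], gives $2.474$. The condition on $q$ holds for all large powers of two. By Dickman's theorem, it holds for a positive proportion of all integers.

## 4 Lower bounds

### 4.1 Critical pixels

For a line $I=I_{a,b}$ and a point $z=(x,y)$, define the *slacks*
$$\sigma_i(I,z)=a_ix+\rho+q(b_i-y_i),\qquad 1\le i\le s .$$
They are affine in $z$. A pixel belongs to $I$ if and only if all its slacks lie in $[0,q)$.

Set $c_0=3^{-s}/40$ and
$$r=\Big\lfloor (c_0^2q^{d}/4)^{1/(d+1)}\Big\rfloor,\qquad \delta=\frac rq,\qquad U=c_0\delta^{-s},\qquad V=c_0\delta^{-1}.$$
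For large $q$, these parameters satisfy
$$\delta\asymp q^{-1/(d+1)},\qquad 1\le V\le U\le r,\qquad UV\ge4r. \tag{4}$$

**Definition 4.1.** A slope $a$ is *good* if no integer $1\le u\le U$ satisfies $\|ua_i\|_q<r$ for all $i$. An abscissa $x$ is *good* if no integer $1\le v\le V$ satisfies $\|vx\|_q<r$. A pixel $z=(x,y)$ is *critical* for $I=I_{a,b}$ if $a$ and $x$ are good and $0\le\sigma_i(I,z)<r$ for all $i$.

The two goodness conditions discard only a moderate proportion of the pixels with small slacks.

**Proposition 4.2.** *The number of pairs $(I,z)$ with $z$ critical for $I$ is $\Omega(mq\delta^s)=\Omega(mN^{2/(d+1)})$.*

*Proof.* See Appendix A. ∎

### 4.2 Lines sharing a partial sum

Let $P$ be any set of pixels. We say that a line $I$ *grazes* $P$ if $P\subseteq I$ and $P$ contains at least two pixels critical for $I$. Let $x^-(I)$ and $x^+(I)$ be the least and greatest abscissas of these pixels. We write $\Sigma(I)=\sum_ia_i$, where $a$ is the slope of $I$.

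**Proposition 4.3.** *Every line $I$ grazing $P$ satisfies $x^+(I)-x^-(I)>U$. Two distinct lines grazing $P$ can be labelled $I,I'$ so that $x^-(I)<x^-(I')$ and*
$$x^-(I')>x^+(I)-U/2, \tag{5}$$
$$\big(\Sigma(I)-\Sigma(I')\big)\big(x^-(I')-x^-(I)\big)\ge2r. \tag{6}$$

*Proof.* A line has one pixel per abscissa, so $u=x^+(I)-x^-(I)\ge1$. Each $ua_i$ is congruent modulo $q$ to a difference of two slacks in $[0,r)$. Since $a$ is good, $u>U$.

Now let $I=I_{a,b}$ and $I'=I_{a',b'}$ be distinct lines grazing $P$. They share a pixel, so $a\ne a'$. Choose the labels and an index $i$ so that $v=a_i-a_i'>0$. The difference
$$D(x)=\sigma_i(I,z)-\sigma_i(I',z)=vx+q(b_i-b_i') \tag{7}$$
depends only on the abscissa $x$ of $z$. Both lines contain $P$, so
$$D(x^+(I))<r,\qquad D(x^-(I'))>-r .$$

Suppose that $v\le V$. Since $D(x)\equiv vx \pmod q$, we have $|D(x)|\ge r$ at every good abscissa. Therefore $D(x^+(I))\le-r$ and $D(x^-(I'))\ge r$, which gives $v\,(x^-(I')-x^+(I))\ge2r$.

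Suppose that $v>V$. Then $x^-(I')-x^+(I)>-2r/V\ge-U/2$. By the first assertion, $x^-(I')-x^-(I)>U/2$. Moreover $vU/2\ge2r$ by (4).

In both cases (5) holds and $v\,(x^-(I')-x^-(I))\ge2r$. In particular $x^-(I)<x^-(I')$. If $a_k<a_k'$ for another index $k$, the same argument would give the opposite order. Hence $\Sigma(I)-\Sigma(I')\ge v$, and (6) follows. ∎

The grazing lines thus behave like separated tangents to a convex curve. That curve lies in a thin strip, which limits their number.

**Proposition 4.4.** *At most $1+\sqrt{s/\delta}$ lines graze a given set $P$.*

*Proof.* Order the grazing lines $I_1,\dots,I_K$ by increasing $x_k=x^-(I_k)$. By (6) and the Cauchy–Schwarz inequality,
$$(K-1)\sqrt{2r}\le\sum_{k<K}\sqrt{(\Sigma(I_k)-\Sigma(I_{k+1}))(x_{k+1}-x_k)}\le\sqrt{(\Sigma(I_1)-\Sigma(I_K))(x_K-x_1)} .$$
The lines $I_1$ and $I_K$ share a pixel at each of the abscissas $x_1$ and $x_K$. For every coordinate $i$, the corresponding function (7) has modulus less than $q$ at both abscissas. Subtracting these two values and summing over $i$ gives
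$$(\Sigma(I_1)-\Sigma(I_K))(x_K-x_1)<2sq .$$
Thus $(K-1)^2\le sq/r$. ∎

### 4.3 Counting the gates

Consider a monotone circuit for $R$. We say that an addition gate *serves* a line $I$ if two conditions hold:

1. There is a path from the gate to the output associated with $I$.
2. There are two distinct pixels critical for $I$, one in the support of each summand.

Without cancellations, supports can only grow along a path. Hence a line grazes the support of every gate that serves it.

*Proof of Theorem 3.1.* Let $I$ have $k\ge1$ critical pixels. Consider the nodes from which its output can be reached. For each of them other than the output, keep one outgoing wire that leads towards the output. This defines a tree.

The paths from the $k$ critical inputs form a subtree with $k$ leaves and in-degrees at most two. It has $k-1$ branching nodes, and each of them serves $I$. Summing over the lines and using Proposition 4.2, we obtain
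$$\#\{(\text{gate},I):\text{ the gate serves }I\}=\Omega(mq\delta^s), \tag{8}$$
since $q\delta^s\to\infty$.

By Proposition 4.4, each gate serves $O(\delta^{-1/2})$ lines. The number of gates is therefore
$$\Omega(mq\delta^{s+1/2})=\Omega\big(mq^{1-(d-1/2)/(d+1)}\big)=\Omega\big(mN^{3/(2d+2)}\big).\qquad∎$$

Convexity removes the loss of $\delta^{-1/2}$.

**Proposition 4.5.** *If $d=2$, each gate of a convex summation scheme for $R$ serves at most $16$ lines.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.2.* The lower bound follows from (8) and Proposition 4.5, because $mq\delta\asymp N^{8/3}$.

We recall the upper bound for completeness. A *run* is a set of consecutive pixels of a line. It is the set of integer points of a parallelogram, so it is an admissible support.

Up to translation, a run of length $k$ has the form $(t,\lfloor\alpha t+\gamma\rfloor)_{0\le t<k}$, with $|\alpha|\le1$ and $0\le\gamma<1$. The fractions with denominator at most $k$ cut $[-1,1]$ into $O(k^2)$ points and open intervals. On each piece, the integers $\lfloor\alpha t\rfloor$ and the order of the fractional parts of $\alpha t$ are constant. Then $\gamma$ selects one of at most $k+1$ patterns. There are thus $O(k^3)$ shapes.

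Let $K\asymp N^{1/3}$ be a power of two. For $k=2,4,\dots,K$, compute every run over a dyadic interval of length $k$ from its two halves. This takes $\sum_kO(N^2k^2)=O(N^2K^2)$ additions. Assemble each line from left to right using $O(N/K)$ such runs and fewer than $K$ single pixels. All supports are runs, and the total cost is $O(N^{8/3})$. ∎

## 5 Algorithms

From now on, the ordinates are taken in $\mathbb Z_N=\mathbb Z/N\mathbb Z$. We compute (3) for all integer slopes $a\in[-q,q]^s$ and all $b\in\mathbb Z_N^s$. The lines of the dictionary never wrap around, so their sums are among these outputs.

### 5.1 Reduction to a convolution

We first take $d=2$. For an integer $J\ge2$, set
$$\phi(t)=\left\lfloor\frac{Jt^2}{2q}\right\rfloor,\qquad \psi(t)=\left\lfloor\frac{J(t^2+2\rho)}{2q}\right\rfloor,\qquad \tilde h(a,x)=\left\lfloor\frac{\psi(a+x)-\phi(a)-\phi(x)}{J}\right\rfloor .$$
Let $\tilde R$ be the operator (3) with $\tilde h$ in place of $h$. A pair $(a,x)$ is *exceptional* if $\tilde h(a,x)\ne h(a,x)$.

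**Proposition 5.1.** *We have $|\tilde h-h|\le1$, and every exceptional pair satisfies*
$$\|ax+\rho\|_q<2q/J. \tag{9}$$
*A given $x$ belongs to $O(q/J+\gcd(x,q))$ exceptional pairs, and a given $a$ to $O(q/J+\gcd(a,q))$.*

*Proof.* Since $2ax=(a+x)^2-a^2-x^2$,
$$\left|\frac{\psi(a+x)-\phi(a)-\phi(x)}J-\frac{ax+\rho}q\right|<\frac2J\le1 .$$
The floors of these two numbers differ by at most one. If they differ, an integer lies between the two numbers, which gives (9). The counts follow from (1). ∎

**Proposition 5.2.** *The operator $\tilde R$ can be applied in $O(JN^2\log(JN))$ operations.*

*Proof.* For $w\in\mathbb Z_{JN}$, define
$$F(x,w)=f\Big(x,\Big\lfloor\frac{w-\phi(x)}J\Big\rfloor\Big),\qquad G(a,w)=\sum_{t=-q}^{2q}F(t-a,\,w+\psi(t)), \tag{10}$$
where $F(x,\cdot)=0$ for $x\notin[0,q]$. Substituting $x=t-a$ shows that
$$G(a,\,Jb-\phi(a))=(\tilde Rf)(a,b).$$
Up to a reflection, $G$ is the correlation of $F$ with the indicator function of the discrete parabola $\{(t,\psi(t))\}$. Both arrays have size $O(N)\times JN$, so the FFT gives the stated cost. ∎

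### 5.2 The algorithm

The planar procedure is given below. The exceptional pairs and the transform of the parabola do not depend on $f$, and can be prepared before the optimization starts.

> **Algorithm 1** (exact evaluation of $Rf$ for $d=2$).
> 1. Set $J=\lceil(N/\log N)^{1/2}\rceil$ and form the array $F$ of (10).
> 2. Compute $G$ by FFT.
> 3. Set $g(a,b)=G(a,Jb-\phi(a))$ for all $a,b$.
> 4. For each exceptional pair $(a,x)$ and each $b$, add $f(x,b+h(a,x))-f(x,b+\tilde h(a,x))$ to $g(a,b)$.
> 5. Return $g$.

In higher dimension, a direct correction is needed only when all the coordinates are exceptional at once.

*Proof of Theorem 3.3.* For fixed $(a,x)$, let $B_i$ and $\tilde B_i$ shift the argument $y_i$ by $h(a_i,x)$ and $\tilde h(a_i,x)$ respectively. Put $E_i=B_i-\tilde B_i$. Then $(Rf)(a,\cdot)=\sum_xB_1\cdots B_sf(x,\cdot)$, and
$$B_1\cdots B_s=E_1\cdots E_s+\sum_{i=1}^sE_1\cdots E_{i-1}\tilde B_iB_{i+1}\cdots B_s .$$

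Consider the $i$-th term of the sum, and fix $(a_k,b_k)$ for all $k\ne i$. The factors other than $\tilde B_i$ produce a planar array in $(x,y_i)$, whose entries are signed sums of $O(1)$ values of $f$. It remains to apply $\tilde R$ to this array. There are $O(N^{2s-2})$ arrays, so these terms cost $O(mJ\log(JN))$.

The product $E_1\cdots E_s$ vanishes unless every $(a_i,x)$ is exceptional. By Proposition 5.1 and (2), evaluating it directly costs
$$O\Big(N^s\sum_x\big(q/J+\gcd(x,q)\big)^s\Big)=O\big(m(NJ^{-s}+\tau(q))\big).$$
The choice $J=\lceil(N/\log N)^{1/d}\rceil$ proves the theorem. ∎

### 5.3 Using fast matrix multiplication

Step 4 of Algorithm 1 treats the exceptional pairs one at a time. If $q=Q_1Q_2L$, we may instead group them by the residues of $a$ modulo $Q_1$ and of $x$ modulo $Q_2$. When $L$ is small, each group falls apart into small cells. After a rearrangement of the ordinates, each cell reduces to small matrices applied to many vectors. This proves Theorem 3.4, as detailed in Appendix C.

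**Remark.** For $d\ge3$, matrix multiplication can be used directly. Fixing $(a_k,b_k)_{k\ge2}$ gives $\Theta(N^{2d-4})$ planar arrays. After a Fourier transform in $y_1$, each of the $N$ frequencies requires one fixed $(2q+1)\times N$ matrix to be applied to that many vectors. Hence $C(R)=O(mN^\beta)$ whenever $\omega(1,1,2)<3+\beta$. In three dimensions, [Uzn26] then gives $O(N^{33/8+\varepsilon})$.

## 6 Conclusion

The line operator of [BWB14] has no exact, nearly linear transform built from reused partial sums, in any dimension. Every such method pays a polynomial number of operations per line. In the plane, the exponent $8/3$ is optimal for convex partial sums, and Algorithm 1 improves on it. Cancellations beat all monotone circuits by a power of $N$ for a positive proportion of planar image sizes, and for all large sizes in higher dimension. In exact arithmetic, these accelerations leave the iterates of the optimization algorithm unchanged.

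Three problems remain open. The planar monotone exponent is only known to lie in $[5/2,8/3]$. We do not know how to go below $5/2$ when $N-1$ is prime. Our lower bounds also do not exclude a nearly linear algorithm with cancellations. Finally, the results are asymptotic operation counts, and we claim no practical gain at the resolutions used in [BWB14].

## Appendix A. Proof of Proposition 4.2

Restrict attention to the $q^s$ slopes with $-q/2<a_i\le q/2$. Each is the slope of at least $(q/2)^s$ lines. For $1\le x\le q$, call $(a,x)$ a *hit* if $(a_ix+\rho)\bmod q\in[0,r)$ for all $i$. A hit with $a$ and $x$ good gives a critical pixel on every line of slope $a$. It suffices to find $qr^s/8$ such hits.

**Bad slopes and abscissas.** For $1\le u\le U$, (1) and (4) show that at most $3r$ residues $t$ satisfy $\|ut\|_q<r$. The proportion of bad slopes is therefore at most $U(3\delta)^s=1/40$. The proportion of bad abscissas is at most $3V\delta=3c_0$.

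**Resonant slopes.** Let $H=\lceil4s/\delta\rceil$. Call $a$ *resonant* if $k\cdot a\equiv0\pmod q$ for some nonzero $k\in\mathbb Z^s$ with $\|k\|_\infty\le H$. For a given $k$, this holds for a proportion at most $H/q$ of the slopes. The proportion of resonant slopes is thus $O(\delta^{-d}/q)=o(1)$. For large $q$, at least half of the slopes are good and non-resonant.

**Hits for a non-resonant slope.** Let $\chi$ be the indicator function of $[0,\delta)$ on $\mathbb R/\mathbb Z$. Selberg's construction [Mon94, Chapter 1] provides real trigonometric polynomials $S^-\le\chi\le S^+$ of degree at most $H$, with means $\delta-\theta$ and $\delta+\theta$, where $\theta=1/(H+1)$. Since $0\le\chi\le S^+$,
$$\prod_i\chi(t_i)\ \ge\ \prod_iS^+(t_i)-\sum_i(S^+-S^-)(t_i)\prod_{j\ne i}S^+(t_j).$$
The constant coefficient of the right-hand side is
$$(\delta+\theta)^{s-1}(\delta+\theta-2s\theta)\ge\delta^s/2 .$$
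Put $t_i=(a_ix+\rho)/q$ and average over $1\le x\le q$. As $a$ is non-resonant, all the other Fourier terms average to zero. So $a$ has at least $q\delta^s/2$ hits. In total, good slopes have at least $qr^s/4$ hits.

**Removing the bad abscissas.** By (1) and (2), the number of hits with a bad abscissa is at most
$$\sum_{x\text{ bad}}(r+\gcd(x,q))^s\le2^s\big(3c_0qr^s+\tau(q)q^s\big)\le\Big(\frac1{20}+o(1)\Big)qr^s .$$
Here we used $qr^s\asymp q^{s+2/(d+1)}$. At least $qr^s/8$ hits remain. ∎

## Appendix B. Proof of Proposition 4.5

We use Doignon's theorem [Doi73]: if every four members of a finite family of convex sets in $\mathbb R^2$ share an integer point, then all the members share an integer point.

Suppose that a gate serves $17$ lines, and let $P',P''$ be the supports of its summands. These sets are disjoint, since otherwise a coefficient at least $2$ would reach an output.

Order the lines by $x^-$, computed with respect to $P=P'\cup P''$. For three consecutive lines $I,I',I''$, Proposition 4.3 gives
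$$x^-(I'')>x^+(I')-U/2>x^-(I')+U/2>x^+(I).$$
Keeping every other line, we obtain $I_1,\dots,I_9$ with pairwise disjoint intervals $[x^-(I_k),x^+(I_k)]$.

Choose $z_k'\in P'$ and $z_k''\in P''$ critical for $I_k$, and let $S_k$ be the real segment joining them. For $j\ne k$, the endpoints of $S_j$ belong to $I_k$ and have good abscissas, but they are not critical for $I_k$. Hence the affine function $\sigma_1(I_k,\cdot)$ is less than $r$ on $S_k$ and at least $r$ on every other segment. It follows that **no straight line meets three of the segments**: the middle intersection point would be a convex combination of the other two.

Consider the convex hulls of the seven-element subsets of $\{z_1',\dots,z_9'\}$. Any four of these subsets omit at most eight points in total, so their hulls share an integer point. By Doignon's theorem, an integer point $z$ lies in all the hulls.

Convexity of the scheme gives $z\in P'$. Thus $z\notin P''$, and convexity again gives $z\notin\mathrm{conv}(P'')$. Choose an affine function $\lambda$ that is positive at $z$ and negative on $P''$.

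At least three of the points $z_k'$ satisfy $\lambda(z_k')>0$. Otherwise $z$ would lie in the convex hull of seven points where $\lambda\le0$. The straight line $\{\lambda=0\}$ then meets three of the segments $S_k$, a contradiction. ∎

## Appendix C. Proof of Theorem 3.4

We use three known facts.

**(F1)** A fixed $k\times k$ matrix can be applied to $T$ vectors by a linear circuit of size $O(Tk^{1+\beta}+k^{3+\beta})$. It suffices to process the vectors in groups of $k^2$ with a bilinear matrix multiplication algorithm.

**(F2)** A transposed Vandermonde matrix of order $S$ with distinct nodes, and its inverse, have linear circuits of size $O(S\log^2(2S))$. This follows from fast evaluation and interpolation, by transposition [BCS97].

**(F3)** Suppose that a rectangle centred at the origin contains at most $\nu$ points of a planar lattice. Then these points lie in a set $\{k_1e_1+k_2e_2:\ k_\mu\in\mathbb Z,\ |k_\mu|\le n_\mu\}$, with lattice vectors $e_\mu$ and integers $n_\mu\ge0$ such that $(2n_1+1)(2n_2+1)=O(\nu)$. This is the planar case of the discrete John theorem [TV08].

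### Choice of the parameters

Take $\eta$ small, and write $X\preceq Y$ when $X=O(q^{c\eta}Y)$ for an absolute constant $c$. In particular $\tau(q)\preceq1$ and $\log N\preceq1$. Set
$$\lambda=q^{1/6},\qquad Q=q^{1/2}\lambda^{-(1+\beta)/4},\qquad J=\lceil Q\lambda^\beta\rceil\asymp q^{1/2-(1-3\beta)/24}.$$
By collecting prime factors one at a time, we can write $q=Q_1Q_2L$ with $Qq^{-\eta}\le Q_1,Q_2\le Q$. Put $W=5LQ/J$ and $\nu=\lceil15LW\rceil$. Then
$$\lambda^{(1+\beta)/2}\le L\preceq\lambda^{(1+\beta)/2},\qquad L\le J,\qquad W\ge1,\qquad\nu\preceq\lambda. \tag{11}$$

By Proposition 5.2, applying $\tilde R$ costs $\preceq N^2J$. We prove the same bound for $R-\tilde R$.

Encode the columns of $f$ as $f_x=\sum_yf(x,y)Z^y$ in $\mathbb C[Z]/(Z^N-1)$. For each $a$, we must compute
$$\sum_xE_{a,x}f_x,\qquad\text{where } E_{a,x}=Z^{-h(a,x)}-Z^{-\tilde h(a,x)}.$$
Only exceptional pairs contribute.

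### Decomposition into cells

Group the pairs $(a,x)$ by the residues $a_0$ of $a$ modulo $Q_1$ and $x_0$ of $x$ modulo $Q_2$.

First consider the groups with $\gcd(a_0,Q_1)>W$ or $\gcd(x_0,Q_2)>W$. Their pairs satisfy $\gcd(a,q)>W$ or $\gcd(x,q)>W$. By Proposition 5.1 and (2), they contain
$$O\big(\tau(q)(q^2/(JW)+q)\big)\preceq qQ$$
exceptional pairs in total, since $q/(JW)=Q_1Q_2/(5Q)\le Q$. Treating these pairs directly costs $\preceq N^2Q\le N^2J$.

In any other group, write $a=a_0+Q_1u$ and $x=x_0+Q_2v$. Then
$$\frac{L(ax+\rho)}q=\frac{a_0x_0+\rho}{Q_1Q_2}+\frac{ux_0}{Q_2}+\frac{va_0}{Q_1}+uv .$$
For an exceptional pair, (9) shows that this number is within $2L/J$ of an integer.

Partition $\mathbb R/\mathbb Z$ into $\lceil J/L\rceil$ arcs of length at most $L/J$. For each arc, let $\mathcal A$ be the set of slopes of the group for which $ux_0/Q_2$ lies in that arc. Let $\mathcal X$ be the set of abscissas of the group that form an exceptional pair with some slope in $\mathcal A$. For $x\in\mathcal X$, the numbers $va_0/Q_1$ lie in an arc of length at most $5L/J$.

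We call the nonempty products $\mathcal A\times\mathcal X$ *cells*. They are disjoint and contain all the remaining exceptional pairs. By (11), their number is
$$O(Q_1Q_2J/L)=O(qJ/L^2)=O(qJ\lambda^{-1-\beta}). \tag{12}$$

### Structure of a cell

Fix a cell and a pair $(a^*,x^*)$ in it. Write $a=a^*+Q_1i$ and $x=x^*+Q_2j$.

For $a\in\mathcal A$, the integer $i$ is the first coordinate of a point of the lattice $\{(i,w):w\equiv ix_0\bmod Q_2\}$ in the rectangle $|i|\le2Q_2L$, $|w|\le W$. Let $g=\gcd(x_0,Q_2)\le W$. There are at most $2W/g+1$ possible values of $w$, each with at most $(4L+1)g$ values of $i$. The rectangle therefore contains at most $\nu$ lattice points. The same argument applies to $j$. In particular $|\mathcal A|,|\mathcal X|\le\nu$.

Apply (F3) and keep the first coordinates. We obtain integers $e_\mu,e'_\mu$ such that
$$i=k_1e_1+k_2e_2,\qquad j=k_1'e_1'+k_2'e_2',\qquad |k_\mu|\le n_\mu,\quad|k_\mu'|\le n_\mu'.$$
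Every product $ij$ then belongs to the symmetric set
$$\Pi=\Big\{\sum_{\mu,\mu'=1}^2k_{\mu\mu'}e_\mu e'_{\mu'}:\ k_{\mu\mu'}\in\mathbb Z,\ |k_{\mu\mu'}|\le n_\mu n'_{\mu'}\Big\}.$$
Its size is at most $\prod_{\mu,\mu'}(2n_\mu+1)(2n'_{\mu'}+1)=O(\nu^4)$. Moreover, $\Pi+\Pi+\Pi$ is covered by $3^4$ translates of $\Pi$.

Let $\Gamma\subseteq\mathbb Z_N$ be the reduction of the set of integers within distance $3$ of $\Pi/L$. It is symmetric and contains $0$. An integer within distance $9$ of $(t+\pi)/L$, with $\pi\in\Pi$, is within distance $11$ of $\lfloor t/L\rfloor+\lfloor\pi/L\rfloor$. Hence $\Gamma_3=\Gamma+\Gamma+\Gamma$ is covered by $O(1)$ translates of $\Gamma$. Consequently,
$$S:=|\Gamma_3|=O(|\Gamma|),\qquad|\Gamma|=O(\nu^4). \tag{13}$$

Finally, the integer
$$h(a,x)-h(a,x^*)-h(a^*,x)+h(a^*,x^*)$$
differs from $(a-a^*)(x-x^*)/q=ij/L$ by less than $2$. Since $|\tilde h-h|\le1$, on the cell we have
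$$E_{a,x}=Z^{h(a^*,x^*)-h(a,x^*)}\;E'_{a,x}\;Z^{-h(a^*,x)},$$
where all the exponents of $E'_{a,x}$ lie in $\Gamma$. The two outer factors only reindex the outputs and the inputs. It remains to apply $E'$ to the shifted inputs $f'_x=Z^{-h(a^*,x)}f_x$.

### Cost of a cell

Choose a maximal family of pairwise disjoint translates $t+\Gamma$, $t\in\mathcal T$, in $\mathbb Z_N$. Then $T=|\mathcal T|\le N/|\Gamma|$, so $ST=O(N)$ by (13). By maximality and symmetry, the sets $t+\Gamma+\Gamma$ cover $\mathbb Z_N$. This is Ruzsa's covering argument.

Assigning each exponent to one of these sets, we write
$$f'_x=\sum_{t\in\mathcal T}Z^tf'_{x,t},$$
where $f'_{x,t}$ has exponents in $\Gamma+\Gamma\subseteq\Gamma_3$. The polynomials $\sum_{x\in\mathcal X}E'_{a,x}f'_{x,t}$ also have exponents in $\Gamma_3$.

Let $\zeta$ be a primitive $N$-th root of unity. On polynomials with exponents in $\Gamma_3$, evaluation at $1,\zeta,\dots,\zeta^{S-1}$ is a transposed Vandermonde matrix with the distinct nodes $\zeta^\gamma$, $\gamma\in\Gamma_3$. By (F2), evaluating the inputs and interpolating the outputs costs $O(\nu N\log^2N)$. Adding the results to the final outputs costs $O(\nu N)$.

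At each of the $S$ evaluation points, one fixed matrix of size at most $\nu\times\nu$ is applied to $T$ vectors. By (F1), (11), (13) and $\lambda^6=q$, these products cost
$$O\big(ST\nu^{1+\beta}+S\nu^{3+\beta}\big)=O\big(N\nu^{1+\beta}+\nu^{7+\beta}\big)\preceq N\lambda^{1+\beta}.$$

Multiplying by the number of cells (12) gives a total of $\preceq N^2J$. Hence $C(R)\preceq N^{5/2-(1-3\beta)/24}$, and it suffices to take $\eta$ small in terms of $\varepsilon$. ∎
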